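\documentclass[a4paper,11pt,DIV=11,headings=small,bibliography=totoc,abstract=true]{scrartcl}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}
\newcommand{\drm}{\mathrm{d}}
\newcommand{\euler}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\Deg}{\operatorname{Deg}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

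\title{On generic null-controllability of the heat equation on graphs of subexponential growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the control problem $\dot f=-Hf+\1_Du$ for the weighted Laplacian $H$ of a connected graph of uniformly subexponential growth, with edge and vertex weights bounded above and away from zero. For a dense $G_\delta$-set of such weights we prove that the problem is $0$-controllable if and only if $D$ is relatively dense, and then in every time. The proof rests on an uncertainty principle for short intervals at all energies. For polynomial growth and a dense set of weights, its constant is at most $(2R)^{CR}$ in terms of the covering radius $R$, which is optimal up to a logarithm in the exponent. The characterization also holds for almost all members of a quasi-periodic family on $\Z^d$, and it fails for all $\Z^d$-periodic weights.
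\\[1ex]
\textsf{\textbf{Mathematics Subject Classification (2020).}} 93B05, 93B07, 05C63, 35K05, 47B80
\\[1ex]
\textsf{\textbf{Keywords.}} null-controllability, weighted graph, uncertainty principle, unique continuation, genericity, local lemma
\end{abstract}

\tableofcontents

\section{Introduction}

The heat equation on $\R^d$ can be steered to zero from a measurable set $D$ if and only if $D$ is thick \cite{EV,WWZZ}. On a weighted graph $(X,b,m)$ with Laplacian $H$, the corresponding control problem is
\begin{equation}\label{eq:system}
\dot f(t)=-Hf(t)+\1_Du(t),\quad t>0,\qquad f(0)=f_0\in\ell_2(X,m),\tag{$H,D$}
\end{equation}
and the counterpart of thickness is relative denseness: all vertices lie within bounded distance of $D$. M\"unch, Seifert, Stollmann and Tautenhahn \cite{MSST} showed that this condition is necessary for $0$-controllability, and that it allows one to reduce the norm of the state by any factor $\alpha>0$ in large time. They also showed that $\alpha=0$ cannot be reached for $X=\Z$ and $D=2\Z$.

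The obstacle is the lack of unique continuation on graphs, see \cite{PTV}. Uncertainty principles for general relatively dense sets have been proved near the bottom of the spectrum \cite{EK,LSS,LS}. Likewise, the Carleman approach on fine lattices \cite{BJW} has an energy threshold and leaves a remainder at the final time. For the standard Laplacian on $\Z$ with an asymptotically constant potential, Wan and Zhang \cite{WZ} characterized the $0$-control sets by an arithmetic condition, and they observed that on $\Z^2$ even the complement of a diagonal is not observable. All this suggests that the continuum theorem has no discrete analogue.

In this paper we show that it does have one, and that the counterexamples are exceptional in the sense of Baire category. We fix a connected graph of uniformly subexponential growth, for instance any connected subgraph of $\Z^d$. We consider all weights $(b,m)$ on it which are bounded above and away from zero, with the supremum norm. Our main result reads as follows.
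\begin{quote}
\emph{For a dense $G_\delta$-set of these weights, \eqref{eq:system} is $0$-controllable if and only if $D$ is relatively dense, and in that case it is $0$-controllable in every time.}
\end{quote}
The weights are chosen before the control set. Thus a single, arbitrarily small perturbation of the standard weights on $\Z^d$ turns all relatively dense sets into control sets at once. The reason is an uncertainty principle on short intervals anywhere in the spectrum, which we quantify for graphs of polynomial growth. We do not know whether the growth assumption can be dropped.

On finite graphs, generic controllability is a classical theme going back to Lin \cite{Lin}; see also \cite{PPP} for generic spectral properties of weighted Laplacians. There it suffices to avoid one algebraic variety. On an infinite graph one needs lower bounds which are uniform in the position, the energy and the control set, and which hold for approximate eigenfunctions. We obtain them from the following observation. Suppose that an approximate solution of $Hf=\lambda f$ is much smaller at a vertex $z$ than at a neighbour $y$. The equations at $y$ and $z$ then determine the two weights $m(y)$ and $b(y,z)$ to more digits than are needed to write down $f(y)$ and $f(z)$. Steep edges are therefore unlikely for random weights. A function which is very small on a relatively dense set has many steep edges, and subexponential growth ensures that they outweigh the freedom of choosing boundary values. Unlikely events still occur somewhere in an infinite graph, and we use a local lemma to avoid all of them simultaneously.

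Section~\ref{sec:graphs} fixes the setting. Section~\ref{sec:results} states the results on controllability, on the uncertainty principle, on periodic and quasi-periodic weights, and on stabilization. The proofs are given in Section~\ref{sec:proofs}.

\section{Weighted graphs and Laplacians}\label{sec:graphs}

\paragraph{Graphs and their growth}
Let $(X,E)$ be a connected simple graph with countable vertex set $X$ and edge set $E\neq\emptyset$. We write $x\sim y$ for adjacent vertices, $\dist$ for the combinatorial metric, $B_\rho(x)$ for closed balls, and
\[v(\rho):=\sup_{x\in X}\abs{B_\rho(x)}.\]
Our standing assumption is \emph{uniformly subexponential growth}:
\begin{equation}\label{eq:G}
v(1)<\infty\quad\text{and}\quad\lim_{\rho\to\infty}\rho^{-1}\log v(\rho)=0.\tag{G}
\end{equation}
The growth is \emph{polynomial} if $v(\rho)\le c\rho^d$ for some $c,d$ and all $\rho\ge1$. For $R\in\N$, a set $D\subseteq X$ is \emph{$R$-dense} if it meets every ball of radius $R$. It is \emph{relatively dense} if it is $R$-dense for some $R$.

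\paragraph{Weights and Laplace operators}
The space of weights is
\[\W:=\{(b,m)\in\ell_\infty(E;\R)\times\ell_\infty(X;\R):\ \inf b>0,\ \inf m>0\}.\]
It is an open subset of a Banach space, and hence a Baire space. For $(b,m)\in\W$ the operator
\[Hf(x):=\frac1{m(x)}\sum_{y\sim x}b(x,y)\bigl(f(x)-f(y)\bigr)\]
is bounded, self-adjoint and non-negative on $\ell_2(X,m)$. We write $\norm{\cdot}$ for the norm of this space and $\norm{\cdot}_2$ for the equivalent unweighted norm. Further, $S_t:=\euler^{-tH}$, $P_I(H)$ is the spectral projection for $I\subseteq\R$, and $\1_D$ is multiplication by the indicator function of $D$. All weights in $\W$ satisfy the assumptions of \cite{MSST}, and the two notions of relative denseness used there agree with ours.

\paragraph{Control problems}
Let $T>0$, $r\in[1,\infty]$ and $K\ge0$. Following \cite{MSST}, we call \eqref{eq:system} \emph{$(0,T,r,K)$-controllable} if every $f_0$ admits a control with $\norm{u}_{L_r((0,T);\ell_2(X,m))}\le K\norm{f_0}$ and $f(T)=0$. We use two known facts.

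\begin{theorem}[{\cite[Theorems 4.2 and 3.6]{MSST}}]\label{thm:known}
Let $(b,m)\in\W$ and $1/r+1/r'=1$.
\begin{enumerate}[(a)]
\item The problem \eqref{eq:system} is $(0,T,r,K)$-controllable if and only if
\[\norm{S_Tf}\le K\norm{\1_DS_{(\cdot)}f}_{L_{r'}((0,T);\ell_2(X,m))}\quad\text{for all }f\in\ell_2(X,m).\]
\item If \eqref{eq:system} is $(0,T,r,K)$-controllable, then $D$ is relatively dense.
\end{enumerate}
\end{theorem}
Part (b) is stated in \cite{MSST} for $r<\infty$. The case $r=\infty$ follows from the case $r=1$.

\paragraph{Hautus constants}
For $(b,m)\in\W$ and $R\in\N$, let $\kappa(R)$ be the smallest $\kappa\ge1$ such that
\begin{equation}\label{eq:hautus}
\norm f\le\kappa\bigl(\norm{(H-\lambda)f}+\norm{\1_Df}\bigr)\qquad\text{for all }f\in\ell_2(X,m)
\end{equation}
holds for all $\lambda\in\R$ and all $R$-dense sets $D$. If there is no such number, then $\kappa(R):=\infty$. We put
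\[\W_*:=\{(b,m)\in\W:\ \kappa(R)<\infty\text{ for all }R\in\N\}.\]

\section{Main results}\label{sec:results}

\subsection{A characterization of \texorpdfstring{$0$}{0}-controllability}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:G}. Then $\W_*$ is a dense $G_\delta$-subset of $\W$. For every $(b,m)\in\W_*$ and every $D\subseteq X$ the following are equivalent.
\begin{enumerate}[(i)]
\item $D$ is relatively dense.
\item There are $\eta,c>0$ such that $P_I(H)\1_DP_I(H)\ge cP_I(H)$ for all intervals $I\subseteq\R$ of length at most $\eta$.
\item For all $T>0$ and $r\in[1,\infty]$ there is $K$ such that \eqref{eq:system} is $(0,T,r,K)$-controllable.
\item The problem \eqref{eq:system} is $(0,T,r,K)$-controllable for some $T$, $r$ and $K$.
\end{enumerate}
If $D$ is $R$-dense, one can take $\eta=1/\kappa(R)$, $c=1/(4\kappa(R)^2)$ and $K=C(1+T^{-n})$, where $C$ and $n$ depend only on $\kappa(R)$ and $\norm H$.
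\end{theorem}

The restriction to short intervals in (ii) is necessary. For $I\supseteq\sigma(H)$ the inequality forces $D=X$.

\subsection{An uncertainty principle at all energies}

The substance of Theorem~\ref{thm:main} is the density of $\W_*$, which we prove in a quantitative form.

\begin{theorem}\label{thm:UP}
Assume \eqref{eq:G}. Let $(b_0,m_0)\in\W$ and $\epsilon\in(0,1]$. Then there is $(b,m)\in\W_*$ with $b_0\le b\le b_0+\epsilon$ and $m_0\le m\le m_0+\epsilon$. If the growth is polynomial, $(b,m)$ can be chosen such that
\[\kappa(R)\le(2R)^{CR}\qquad\text{for all }R\in\N.\]
Here $C$ depends only on $\epsilon$, the growth constants, and the upper and lower bounds of $b_0$ and $m_0$.
\end{theorem}

The next proposition shows that at most the logarithm in $(2R)^{CR}=\euler^{CR\log(2R)}$ could be removed.

\begin{proposition}\label{prop:lower}
Assume \eqref{eq:G} and let $X$ be infinite. For each $(b,m)$ in a non-empty open subset of $\W$ there is $c>0$ such that $\kappa(2R+1)\ge c\,2^{R/2}$ for all $R\in\N$.
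\end{proposition}

\subsection{Periodic and quasi-periodic weights}

The example $2\Z\subseteq\Z$ from \cite{MSST} has a counterpart for all periodic weights.

\begin{proposition}\label{prop:periodic}
Assume \eqref{eq:G}. Let $\Z^d$, $d\ge1$, act freely on $(X,E)$ by automorphisms with finitely many orbits, and let $(b,m)\in\W$ be invariant. Then there is a relatively dense set $D$ such that \eqref{eq:system} is not $(0,T,r,K)$-controllable for any $T$, $r$ and $K$.
\end{proposition}

The weights in Theorem~\ref{thm:UP} come from an existence argument. On $\Z^d$ there are also concrete families in $\W_*$, and the standard edge weights can be kept. Let $\beta\in\R^d$ satisfy $\beta\cdot x\notin\Z$ for all $x\in\Z^d\setminus\{0\}$. Let $\phi_0\colon\R/\Z\to(0,\infty)$ be Lipschitz continuous, and let $a_k>0$ satisfy $\sum_kka_k<\infty$ and $2\sum_ka_k<\min\phi_0$. With independent random variables $\xi_k,\xi_k'$, uniformly distributed on $[-a_k,a_k]$, put
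\[\phi(\theta):=\phi_0(\theta)+\sum_{k\ge1}\bigl(\xi_k\cos2\pi k\theta+\xi_k'\sin2\pi k\theta\bigr),\qquad m_\theta(x):=\phi(\theta+\beta\cdot x).\]
If $\phi_0$ is real analytic and $a_k$ decays exponentially, then $\phi$ is real analytic.

\begin{theorem}\label{thm:qp}
Let $X=\Z^d$ with nearest neighbour edges. Almost surely, $(1,m_\theta)\in\W_*$ for all $\theta\in\R/\Z$.
\end{theorem}

\subsection{Consequences for stabilization}

In \cite{MSST}, relative denseness is shown to give stabilizability with some exponential rate. For generic weights every rate is possible.

\begin{corollary}
Assume \eqref{eq:G}. Let $(b,m)\in\W_*$, let $D$ be relatively dense and let $\omega>0$. Then there are a bounded operator $F$ and $C\ge1$ such that $\norm{\euler^{t(-H+\1_DF)}}\le C\euler^{-\omega t}$ for all $t\ge0$.
\end{corollary}

Indeed, multiplying states and controls by $\euler^{\omega t}$ shows that the system with generator $-H+\omega$ is $0$-controllable with $r=2$. Such a system in a Hilbert space is exponentially stabilizable by a bounded feedback \cite[Part IV]{Zab}.

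\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

We first deduce Theorem~\ref{thm:main} from Theorem~\ref{thm:UP}. The passage from \eqref{eq:hautus} to observability is known, see \cite[Theorem 5.1]{Mil} and \cite[Section 2]{WZ}. We include it to obtain the dependence on $T$.

\begin{lemma}\label{lem:control}
Let $D$ satisfy \eqref{eq:hautus} for all $\lambda\in\R$ with one constant $\kappa$. Then there are $C$ and $n$, depending only on $\kappa$ and $\norm H$, such that \eqref{eq:system} is $(0,T,r,C(1+T^{-n}))$-controllable for all $T>0$ and $r\in[1,\infty]$.
\end{lemma}

\begin{proof}
Let $\chi(t):=\sin(t/(2\kappa))$ on $[0,2\pi\kappa]$ and $\chi:=0$ elsewhere, and let $g(t):=\chi(t)\euler^{\ii tH}f$. The Fourier transform of $\chi'(t)\euler^{\ii tH}f$ is $\ii(\lambda-H)\hat g(\lambda)$. We apply \eqref{eq:hautus} to $\hat g(\lambda)$ and take $L_2$-norms in $\lambda$. Since $\kappa\norm{\chi'}_{L_2}=\frac12\norm\chi_{L_2}$, Plancherel's theorem gives
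\[\norm f\le2\kappa\sup_{0\le t\le2\pi\kappa}\norm{\1_D\euler^{\ii tH}f}.\]
Choose $n$ with $\sum_{k\ge n}(2\pi\kappa\norm H)^k/k!\le1/(4\kappa)$. Expanding the exponential, we get
\[\norm f\le C\max_{k<n}\norm{\1_DH^kf}.\]
The coefficients of a polynomial of degree less than $n$ are its integrals over $[0,1]$ against fixed polynomials. We apply this to the Taylor polynomial of $s\mapsto\1_DS_{Ts}f$. For $T\le1$ we obtain
\[T^{n-1}\norm f\le\frac CT\int_0^T\norm{\1_DS_tf}\,\drm t+CT^n\norm f.\]
There is $T_0\in(0,1]$ such that the last term can be absorbed for $T\le T_0$. For these $T$, Theorem~\ref{thm:known}(a) gives $(0,T,\infty,CT^{-n})$-controllability. For general $T$ and $r$ we use the control on $(0,\min\{T,T_0\})$ and extend it by zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
As an operator on $\ell_2(X)$, $H$ depends continuously on $(b,m)\in\W$. A perturbation of $H$ of norm at most $1/(2\kappa)$ can be absorbed in \eqref{eq:hautus}. Hence $\{\kappa(R)<\infty\}$ is open for every $R$, and $\W_*$ is a $G_\delta$-set. It is dense by Theorem~\ref{thm:UP}.

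(i)$\Rightarrow$(ii). Let $D$ be $R$-dense, and let $I$ have midpoint $\lambda$ and length at most $1/\kappa(R)$. For $f$ in the range of $P_I(H)$, \eqref{eq:hautus} gives $\norm f\le2\kappa(R)\norm{\1_Df}$.

(ii)$\Rightarrow$(iii). Let $I$ have midpoint $\lambda$ and length $\eta$. Then $\norm{f-P_I(H)f}\le2\eta^{-1}\norm{(H-\lambda)f}$. Together with (ii) this gives \eqref{eq:hautus} for $D$, uniformly in $\lambda$, and Lemma~\ref{lem:control} applies.

(iii)$\Rightarrow$(iv) is trivial, and (iv)$\Rightarrow$(i) is Theorem~\ref{thm:known}(b). The bound on $K$ is Lemma~\ref{lem:control} with $\kappa=\kappa(R)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:UP}}

Let $\Omega$ be the set of all $(b,m)$ with $b_0\le b\le b_0+\epsilon$ and $m_0\le m\le m_0+\epsilon$. It is a product of intervals indexed by $E\cup X$. We give it the product topology and the product $\PP$ of the uniform distributions.

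In this subsection, $C$ denotes constants which depend only on $v(1)$, $\epsilon$, and the upper and lower bounds of $b_0$ and $m_0$. We fix a sufficiently large integer $M_0$ depending on the same quantities, and $M$ always denotes an integer with $M\ge M_0$. We put
\[A_\lambda:=m(H-\lambda),\qquad\bar\lambda:=1+\sup_\Omega\norm H\le C,\qquad I_M:=[1/M,\bar\lambda].\]
Then $A_\lambda$ is a real symmetric matrix, and its absolute row sums are at most $C$ for $\lambda\in I_M$. For a matrix $B$, we write $B^U$ for the principal submatrix indexed by $U$. The empty matrix has determinant $1$.

\paragraph{Low energies}
Here a simple form of the argument in \cite{LSS} suffices.

\begin{lemma}\label{lem:low}
There is a constant $C$ such that, for all weights in $\Omega$ and all $R$-dense $D$, \eqref{eq:hautus} holds with $\kappa=CRv(R)$ for all $\lambda\le1/\kappa$.
\end{lemma}

\begin{proof}
Join each $x$ to a point $z\in D$ by a path with at most $R$ edges. Then $\abs{f(x)}^2$ is at most $R+1$ times the sum of $\abs{f(z)}^2$ and the squared increments of $f$ along the path. Each vertex and each edge is used by at most $v(R)$ paths. With $\kappa=CRv(R)$ this gives
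\[\norm f^2\le\tfrac\kappa2\bigl(\langle Hf,f\rangle+\norm{\1_Df}^2\bigr)\le\tfrac\kappa2\bigl(\norm{(H-\lambda)f}+\norm{\1_Df}\bigr)\norm f+\tfrac12\norm f^2.\qedhere\]
\end{proof}

\paragraph{A local lemma}
Our bad events depend on many weights, but they are unlikely because of only a few of them. The following notion records this. It is what allows us to treat all $R$ together.

\begin{definition}
A subset of $\Omega$ is \emph{$p$-small} if it is covered by finitely many Borel sets $F_k$ with the following property. There are finite sets $V_k\subseteq E\cup X$ of \emph{active coordinates} and numbers $p_k\ge 0$ with $\sum_k2^{\abs{V_k}}p_k\le p$, such that every section of $F_k$ obtained by fixing the coordinates outside $V_k$ has probability at most $p_k$.
\end{definition}

The union of a $p$-small and a $p'$-small set is $(p+p')$-small. The next lemma is a variant of the Lov\'asz local lemma \cite{EL}, proved by the usual induction. Compare \cite{Ber} for related refinements.

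\begin{lemma}\label{lem:LLL}
Let $(\cA_a)_a$ be a countable family of open subsets of $\Omega$. Suppose that $\cA_a$ is $p_a$-small and depends only on a finite non-empty set $W_a$ of coordinates. If $\sum_{a:\,i\in W_a}p_a\le1/2$ for every coordinate $i$, then $\bigcup_a\cA_a\ne\Omega$.
\end{lemma}

\begin{proof}
For a finite set $Y$ of indices let $G_Y:=\Omega\setminus\bigcup_{a\in Y}\cA_a$. We show by induction on $\abs Y$ that
\[\PP(\cA_c\cap G_Y)\le p_c\,\PP(G_Y)\quad\text{for all indices }c.\]
Let $F_k$, $V_k$, $p_k$ belong to the cover of $\cA_c$, and let $Y_k:=\{a\in Y:W_a\cap V_k=\emptyset\}$. We add the elements of $Y\setminus Y_k$ to $Y_k$ one at a time. The induction hypothesis gives
\[\PP(G_Y)\ge\PP(G_{Y_k})\prod_{a\in Y\setminus Y_k}(1-p_a)\ge2^{-\abs{V_k}}\PP(G_{Y_k}),\]
because $\prod_{a:\,i\in W_a}(1-p_a)\ge1/2$ for each $i\in V_k$. The set $G_{Y_k}$ does not depend on the coordinates in $V_k$. By Fubini's theorem,
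\[\PP(F_k\cap G_Y)\le\PP(F_k\cap G_{Y_k})\le p_k\PP(G_{Y_k})\le2^{\abs{V_k}}p_k\PP(G_Y).\]
Summing over $k$ completes the induction. Hence $\PP(G_Y)\ge\prod_{a\in Y}(1-p_a)>0$ for all finite $Y$, and the claim follows from the compactness of $\Omega$.
\end{proof}

\paragraph{Two lemmas on small eigenvalues}
The first lemma uses the maximal volume principle of numerical linear algebra, cf.\ \cite{GT}.

\begin{lemma}\label{lem:pivot}
Let $B$ be a real symmetric matrix indexed by a set $\Lambda$ with $\abs\Lambda\le M$, and let $a>0$. Let $J\subseteq\Lambda$ maximize $\Phi(J):=(Ma)^{\abs J}\abs{\det B^{\Lambda\setminus J}}$.
\begin{enumerate}[(a)]
\item We have $\euler\,\Phi(J)\ge\abs{\det(B+\ii a)}>0$.
\item The entries of $(B^{\Lambda\setminus J})^{-1}$ have modulus at most $2/(Ma)$.
\item If $B$ has at most $q$ eigenvalues in $[-M^2a,M^2a]$, then $\abs J\le2q$.
\end{enumerate}
\end{lemma}
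Here and below, eigenvalues are counted with multiplicity.

\begin{proof}
(a) We have $\det(B+\ii a)=\sum_{J'\subseteq\Lambda}(\ii a)^{\abs{J'}}\det B^{\Lambda\setminus J'}$. The modulus of this sum is at most $(1+1/M)^M\Phi(J)$.

(b) Let $G$ be the inverse, which exists by (a), and let $x\neq y$. We compare $\Phi(J)$ with $\Phi(J\cup\{x\})$ and $\Phi(J\cup\{x,y\})$. Jacobi's identity for complementary minors gives $\abs{G_{xx}}\le(Ma)^{-1}$ and $\abs{G_{xx}G_{yy}-G_{xy}^2}\le(Ma)^{-2}$. This implies the claim.

(c) We may assume $\abs J>q$. Let $s_1\le s_2\le\dots$ be the singular values of $B$, so that $s_i>M^2a$ for $i>q$, and let $\Pi:=\prod_{i>q}s_i$. Then
\[\abs{\det B^{\Lambda\setminus J}}\le\prod_{i>\abs J}s_i\le(M^2a)^{q-\abs J}\,\Pi,\]
so $\Phi(J)\le M^{2q-\abs J}a^q\Pi$. By (a), $\euler\,\Phi(J)\ge a^q\Pi$. Since $M>\euler$, we get $\abs J\le2q$.
\end{proof}

The second lemma is a crude Minami estimate \cite{Min} in the form required by Lemma~\ref{lem:LLL}. We prove it with fractional moments as in \cite{AM}.

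\begin{lemma}\label{lem:minami}
Let $\Lambda\subseteq X$ with $\abs\Lambda\le M$. The set of weights for which $A_\lambda^\Lambda$ has at least four eigenvalues in $[-M^{-25},M^{-25}]$ for some $\lambda\in I_M$ is $M^{-7}$-small.
\end{lemma}

\begin{proof}
Fix an $M^{-25}$-net in $I_M$ with at most $M^{26}$ points. For weights as in the statement there is a point $\lambda$ of the net such that $B:=A_\lambda^\Lambda$ has four eigenvalues of modulus at most $M^{-24}$. With $a:=M^{-7}$ we get $\abs{\det(B+\ii a)}\ge M^{68}\abs{\det B}$. By Lemma~\ref{lem:pivot}(a) there is $J\subseteq\Lambda$ with
\begin{equation}\label{eq:minor}
\det B^{\Lambda\setminus J}\ne0\quad\text{and}\quad\abs{\det B/\det B^{\Lambda\setminus J}}\le\euler M^{-68-6\abs J}.
\end{equation}

For fixed $\lambda$ and $J$ we declare the coordinates $m(x)$, $x\in J$, active and fix all others. This fixes $B^{\Lambda\setminus J}$. The quotient in \eqref{eq:minor} is then a polynomial in the variables $t_x:=\lambda m(x)$, $x\in J$. It is affine in each of them, and $\prod_{x\in J}t_x$ has coefficient $\pm1$. Each $t_x$ is uniformly distributed on an interval of length at least $\epsilon/M$. Thus, for every $c\in\R$, the mean of $\abs{t_x-c}^{-1/2}$ is at most $(8M/\epsilon)^{1/2}\le M$. Integrating one variable at a time, we see that the mean of $\abs{\det B/\det B^{\Lambda\setminus J}}^{-1/2}$ is at most $M^{\abs J}$. By Markov's inequality, the sections of the event \eqref{eq:minor} have probability at most $2M^{-34-2\abs J}$. Finally,
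\[M^{26}\sum_{J\subseteq\Lambda}2^{\abs J}\cdot2M^{-34-2\abs J}\le2M^{-8}(1+2M^{-2})^M\le M^{-7}.\qedhere\]
\end{proof}

\paragraph{Steep edges are unlikely}
Let $\gamma:=600$. Let $\Lambda\subseteq X$ with $\abs\Lambda\le M$, let $\nu\in\{1,\dots,M\}$, and put $\tau:=M^{-\nu}$. For $f\colon\Lambda\to\R$ with $\norm f_\infty=1$ we define the \emph{height} at $x$ by
\[w(x):=\min\{j\in\N_0:\ \abs{f(x)}\le M^j\tau\}\in\{0,\dots,\nu\}.\]
It is essentially the number of digits of $f(x)$ in base $M$ at precision $\tau$.

\begin{definition}\label{def:bad}
We call $(b,m)\in\Omega$ \emph{$(\Lambda,\nu)$-bad} if there are $\lambda\in I_M$, a function $f$ as above, a set $\Sigma\subseteq\Lambda$, and $k\ge1$ pairwise disjoint edges $\{y_j,z_j\}\subseteq\Lambda\setminus\Sigma$, such that
\begin{enumerate}[(a)]
\item $\abs{A_\lambda^\Lambda f}\le\tau$ on $\Lambda\setminus\Sigma$,
\item $w(y_j)\ge w(z_j)+2$ for all $j$,
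\item $\sum_{j=1}^k\bigl(w(y_j)-w(z_j)\bigr)\ge\sum_{x\in\Sigma}w(x)+\gamma(k+\abs\Sigma)$.
\end{enumerate}
\end{definition}

The following estimate is the core of the paper.

\begin{proposition}\label{prop:steep}
The set of $(\Lambda,\nu)$-bad weights is $M^{-6}$-small.
\end{proposition}

\begin{proof}
Consider bad weights outside the set of Lemma~\ref{lem:minami}, with $\lambda$, $f$, $\Sigma$, $y_j$, $z_j$ as in the definition. Put $s:=k+\abs\Sigma\ge1$. After changing the sign of $f$ if necessary, there is $o\in\Lambda$ with $f(o)=1$, and thus $w(o)=\nu$.

\emph{Step 1: A small set which determines $f$.}
Let $Q_0$ consist of $o$, the points of $\Sigma$, and all $y_j$ and $z_j$. Then $\abs{Q_0}\le2s+1$. By Cauchy interlacing, $A_\lambda^{\Lambda\setminus Q_0}$ has at most $\abs{Q_0}+3$ eigenvalues in $[-M^{-25},M^{-25}]$. We apply Lemma~\ref{lem:pivot} to this matrix with $a=M^{-27}$ and put $Q:=Q_0\cup J$. Then $\abs Q\le3\abs{Q_0}+6\le15s$, and
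\begin{equation}\label{eq:inverse}
A_\lambda^{\Lambda\setminus Q}\text{ has an inverse with entries of modulus at most }2M^{26}.
\end{equation}

\emph{Step 2: Shapes and records.}
The \emph{shape} consists of $Q$, $o$, $\Sigma$, the set of pairs $(y_j,z_j)$, and $w|_Q$. Conditions (b) and (c) depend only on the shape. For given $s$, a shape can be encoded by a list of $15s$ vertices, with repetitions allowed. For each of them we note its height, whether it equals $o$, whether it lies in $\Sigma$, and its partner $z_j$ if it is some $y_j$. So the number of shapes with given $s$ is at most $(4M(M+1)^2)^{15s}\le M^{60s}$.

The \emph{record} consists of the shape, the integer $\lfloor\lambda/\tau\rfloor$, and the integers $\lfloor f(x)/\tau\rfloor$ for $x\in Q\setminus\{o\}$. There are at most $M^{w(o)+1}$ possible values of $\lfloor\lambda/\tau\rfloor$ and at most $M^{w(x)+1}$ possible values of $\lfloor f(x)/\tau\rfloor$. Hence the number of records with a given shape is at most
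\begin{equation}\label{eq:records}
M^{\abs Q+\sum_{x\in Q}w(x)}.
\end{equation}
For each record, let $F$ be the set of weights for which there are $\lambda\in I_M$ and $f$ with $\norm f_\infty=f(o)=1$ which fit this record and satisfy (a) and \eqref{eq:inverse}. It is a semialgebraic set in finitely many coordinates, and thus a Borel set. Let $Q':=Q\setminus(\Sigma\cup\{z_1,\dots,z_k\})$. The active coordinates for $F$ are
\[m(x)\ \text{ for }x\in Q',\qquad b(y_j,z_j)\ \text{ for }j=1,\dots,k.\]
There are at most $\abs Q$ of them.

\emph{Step 3: The record almost determines the active coordinates.}
Let $(b,m)$ and $(b',m')$ be two points of $F$ which differ only in active coordinates, with witnesses $(\lambda,f)$ and $(\lambda',f')$. Let $A$ and $A'$ be the matrices $A_\lambda^\Lambda$ for the two weights, both at the energy $\lambda$. Since $\abs{\lambda-\lambda'}\le\tau$, we have $\abs{Af}+\abs{A'f'}\le C\tau$ on $\Lambda\setminus\Sigma$.

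The rows of $A$ and $A'$ indexed by $\Lambda\setminus Q$ coincide. Hence $\abs{A(f-f')}\le C\tau$ on $\Lambda\setminus Q$. Moreover, $\abs{f-f'}\le\tau$ on $Q$. By \eqref{eq:inverse} we get $\abs{f-f'}\le CM^{27}\tau$ on all of $\Lambda$. Therefore
\begin{equation}\label{eq:difference}
\abs{(A-A')f}=\abs{Af-A'f'-A'(f-f')}\le\tfrac12M^{28}\tau\quad\text{on }\Lambda\setminus\Sigma.
\end{equation}

The edges $\{y_j,z_j\}$ are disjoint and $m(z_j)$ is not active. So the value of $(A-A')f$ at $z_j$ is $(b-b')(y_j,z_j)\,(f(z_j)-f(y_j))$. By (b) we have $\abs{f(y_j)-f(z_j)}\ge\frac12M^{w(y_j)-1}\tau$, and thus
\[\abs{(b-b')(y_j,z_j)}\le M^{29-w(y_j)}.\]
The sum of the values of $(A-A')f$ at $y_j$ and $z_j$ is $-\lambda(m-m')(y_j)f(y_j)$. At every other point $x\in Q'$ the value is $-\lambda(m-m')(x)f(x)$. If $w(x)\ge1$, then $\abs{f(x)}>M^{w(x)-1}\tau$. Since $\lambda\ge1/M$, \eqref{eq:difference} gives
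\[\abs{(m-m')(x)}\le M^{30-w(x)}\qquad\text{for }x\in Q'.\]
For $w(x)=0$ this bound is trivial. As $\epsilon\ge1/M$, every section of $F$ has probability at most
\begin{equation}\label{eq:section}
M^{31\abs Q-\sum_{x\in Q'}w(x)-\sum_jw(y_j)}.
\end{equation}

\emph{Step 4: Summation.}
We multiply \eqref{eq:records}, \eqref{eq:section} and $2^{\abs Q}$. By (c), the contribution of one shape is at most
\[M^{33\abs Q+\sum_{x\in\Sigma}w(x)-\sum_j(w(y_j)-w(z_j))}\le M^{495s-600s}.\]
Summing over all shapes gives at most $\sum_{s\ge1}M^{-45s}$. Together with $M^{-7}$ from Lemma~\ref{lem:minami}, this is less than $M^{-6}$.
\end{proof}

\paragraph{A local unique continuation estimate}
For $R\in\N$ we put
\[h:=2\gamma R+6,\qquad\ell:=R+1+16\gamma v(1)R^2v(R).\]
By \eqref{eq:G} there is a smallest $N\in\N$ with
\begin{equation}\label{eq:N}
v(N\ell)(Nh+3)\le(2R)^N.
\end{equation}
This is the only point of the proof where more than $v(1)<\infty$ is needed. Let $L:=N\ell$ and $M=M_R:=M_0Lv(L)$. Note that $Nh\le L\le M$.

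\begin{proposition}\label{prop:local}
For $x_0\in X$ and $R\in\N$, let $\cA_{x_0,R}$ be the set of weights in $\Omega$ for which
\begin{equation}\label{eq:local}
\abs{f(x_0)}\le M^{Nh+2}\max_{B_L(x_0)}\bigl(\abs{A_\lambda f}+\abs{\1_Df}\bigr)+M^{-2}\max_{B_L(x_0)}\abs f
\end{equation}
fails for some $f\colon X\to\R$, some $\lambda\in I_M$ and some $R$-dense set $D$. Then $\cA_{x_0,R}$ is $M^{-5}$-small.
\end{proposition}

\begin{proof}
All balls in this proof are centred at $x_0$. Suppose that \eqref{eq:local} fails, and normalize $f$ by $\max_{B_L}\abs f=1$. Then
\begin{equation}\label{eq:small}
\abs{f(x_0)}>M^{-2},\qquad\abs{A_\lambda f}+\abs{\1_Df}\le M^{-Nh-2}\quad\text{on }B_L.
\end{equation}
We show that the weights are $(\Lambda,\nu)$-bad for one of at most $L\le M$ pairs $(\Lambda,\nu)$ which are fixed in advance. The claim then follows from Proposition~\ref{prop:steep}.

\emph{Step 1: Choice of $\Lambda$ and $\nu$.}
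For $j=0,\dots,N$ let
\[u_j(x):=\max\{0,\ \log_M\abs{f(x)}+jh+3\},\qquad n_j:=\sum_{x\in B_{j\ell}}u_j(x),\]
where $\log_M0=-\infty$. We have $n_j\ge1$ for all $j$ by \eqref{eq:small}, and $n_N\le(2R)^N$ by \eqref{eq:N}. So there is $j<N$ with $n_{j+1}\le2Rn_j$. By averaging, there is an integer $\rho$ with $j\ell+R<\rho<(j+1)\ell$ and
\begin{equation}\label{eq:shell}
\sum_{x\in B_{\rho+1}\setminus B_{\rho-1}}u_{j+1}(x)\le\frac{2n_{j+1}}{\ell-R-1}\le\frac{n_j}{4\gamma v(1)Rv(R)}.
\end{equation}
We take $\Lambda:=B_\rho$ and $\nu:=(j+1)h-3$. Both are determined by $\rho<L$. Let $g:=f|_\Lambda/\max_\Lambda\abs f$, and let $w$ be the height function of $g$. Since $M^{-2}<\max_\Lambda\abs f\le1$, we have
\begin{equation}\label{eq:heights}
\log_M\abs f+\nu\le w\le u_{j+1}\quad\text{on }\Lambda.
\end{equation}
Moreover, $w=0$ on $D\cap\Lambda$ by \eqref{eq:small}.

\emph{Step 2: The boundary.}
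Let $\Sigma$ be the set of points of $\Lambda$ which have a neighbour $y\notin\Lambda$ with $\abs{f(y)}>M^{-\nu-3}$. On $\Lambda\setminus\Sigma$ we have
\[\abs{A_\lambda^\Lambda g}\le M^2\bigl(M^{-Nh-2}+CM^{-\nu-3}\bigr)\le M^{-\nu},\]
which is condition (a) of Definition~\ref{def:bad}. The set $\Sigma$ lies in $B_\rho\setminus B_{\rho-1}$. Each neighbour $y$ as above lies in $B_{\rho+1}\setminus B_\rho$, satisfies $u_{j+1}(y)\ge1$, and accounts for at most $v(1)$ points of $\Sigma$. Thus \eqref{eq:shell} and \eqref{eq:heights} give
\begin{equation}\label{eq:cost}
\sum_{x\in\Sigma}w(x)+\gamma\abs\Sigma\le\frac{n_j}{4Rv(R)}.
\end{equation}

\emph{Step 3: Steep edges.}
We call $w(y)-w(z)$ the \emph{drop} of an oriented edge $(y,z)$. Let $x\in B_{j\ell}$ with $u_j(x)>0$. By \eqref{eq:heights},
\[w(x)\ge u_j(x)+h-6=u_j(x)+2\gamma R.\]
A shortest path from $x$ to $D$ has at most $R$ edges, lies in $B_{j\ell+R}\subseteq\Lambda\setminus\Sigma$, and ends at height $0$. So it contains an edge $e_x$ with drop at least $2\gamma+u_j(x)/R$.

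We go through the edges $e_x$ in order of decreasing drop, and keep an edge if it is disjoint from all edges kept before. This yields $k\ge1$ pairwise disjoint edges with drops $d_1,\dots,d_k\ge2\gamma$, so (b) holds. Every $e_x$ shares a vertex with a kept edge whose drop is at least as large, and this vertex is within distance $R$ of $x$. In this way each kept edge accounts for at most $2v(R)$ points $x$. Hence $n_j\le2Rv(R)\sum_id_i$, and
\[\sum_{i=1}^kd_i-\gamma k\ge\frac12\sum_{i=1}^kd_i\ge\frac{n_j}{4Rv(R)}.\]
Together with \eqref{eq:cost}, this is condition (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:UP}]
The set $\cA_{x_0,R}$ is open, since it is a union of sets defined by strict inequalities. It depends only on the vertices of $B_L(x_0)$ and on the edges meeting this ball. For fixed $R$, each coordinate is involved for at most $2v(L)\le2M_R$ points $x_0$. As $M_R\ge3R$, we have $\sum_R2M_R^{-4}\le1/2$. By Proposition~\ref{prop:local} and Lemma~\ref{lem:LLL}, there is $(b,m)\in\Omega$ which lies in none of the sets $\cA_{x_0,R}$.

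Fix these weights, $R\in\N$, and an $R$-dense set $D$. For $\lambda\in I_M$ and real $f\in\ell_2(X)$ we take the $\ell_2$-norm of \eqref{eq:local} in $x_0$. Since $v(L)\le M$, this gives
\[\norm f_2\le M^{Nh+5/2}\bigl(\norm{A_\lambda f}_2+\norm{\1_Df}_2\bigr)+M^{-3/2}\norm f_2.\]
We absorb the last term, treat real and imaginary parts separately, and pass to the weighted norm. This yields \eqref{eq:hautus} with $\kappa=M^{Nh+4}$ for $\lambda\in I_M$. For $\lambda<1/M$ the same follows from Lemma~\ref{lem:low}, because $M\ge M_0Rv(R)$. For $\lambda>\bar\lambda$ we have $\norm f\le\norm{(H-\lambda)f}$. Therefore
\[\kappa(R)\le M_R^{Nh+4}<\infty.\]

Finally, let $v(\rho)\le c\rho^d$, and allow the constants to depend on $c$ and $d$. Then $\ell\le CR^{d+2}$, and the left-hand side of \eqref{eq:N} is at most $CN^{d+1}R^{(d+1)^2}$. So \eqref{eq:N} holds as soon as $N\ge(d+1)^2$ and $2^N\ge CN^{d+1}$. Hence $N$ is bounded independently of $R$. It follows that $M_R\le(2R)^C$ and $Nh+4\le CR$, which proves the quantitative bound.
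\end{proof}

\subsection{Proof of Theorem \ref{thm:qp}}

The proof combines a standard limit operator argument, an exact count of dimensions, and a transversality argument of the kind used in \cite{SYC}. Balls are centred at $0$.

\begin{proof}[Proof of Theorem \ref{thm:qp}]
\emph{Step 1: An exact solution.}
Fix $\phi$ and suppose that $\kappa(R)=\infty$ for the weights $(1,m_{\theta_0})$. Then there are $\lambda_n\in\R$, $R$-dense sets $D_n$ and real $f_n$ with $\norm{f_n}_2=1$, such that $g_n:=\abs{(H-\lambda_n)f_n}+\abs{\1_{D_n}f_n}$ satisfies $\norm{g_n}_2\le1/n$. By Lemma~\ref{lem:low} and the boundedness of $H$, we may assume that $\lambda_n\to\lambda\in(0,\infty)$. With $c_0:=2\sum_y2^{-\dist(0,y)}$ we have
\[\sum_x\sum_y2^{-\dist(x,y)}\bigl(f_n(y)^2+n^2g_n(y)^2\bigr)\le c_0\sum_xf_n(x)^2.\]
So there is $x_n$ for which the inner sum is at most $c_0f_n(x_n)^2$. In particular $f_n(x_n)\ne0$. Along a subsequence, the functions $f_n(x_n+\cdot)/f_n(x_n)$ and the indicator functions of $D_n-x_n$ converge pointwise, and $\theta_0+\beta\cdot x_n$ converges to some $\theta\in\R/\Z$. The limit function $f$ satisfies $f(0)=1$, vanishes on an $R$-dense set, and solves
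\begin{equation}\label{eq:limit}
2d\,f(x)-\sum_{y\sim x}f(y)=\lambda m_\theta(x)f(x),\qquad x\in\Z^d.
\end{equation}

\emph{Step 2: Counting dimensions.}
Let $Y:=\{f\ne0\}$. This set is infinite. Otherwise we could take $x\in Y$ with maximal first coordinate, and \eqref{eq:limit} would fail at $x+e_1$. Put $\eta:=1/(2v(2)v(R))$. By polynomial growth there are arbitrarily large $\rho$ such that $F:=Y\cap B_\rho$ and $F':=Y\cap B_{\rho+R+1}$ satisfy $\abs{F'}\le(1+\eta)\abs F$. We choose such a $\rho$ with $\eta\abs F\ge3$.

Within distance $R$ of every $x\in F$ there is a zero $z$ of $f$ with a neighbour in $Y$. This gives at least $\abs F/v(R)$ distinct points $z$, and at least $2\eta\abs F$ of them have mutual distances at least $3$. At these points \eqref{eq:limit} reads $\sum_{y\in F',\,y\sim z}f(y)=0$. These are non-trivial linear conditions on disjoint sets of variables. So $f|_{F'}$ lies in a subspace $V\subseteq\R^{F'}$, defined by equations with coefficients in $\{0,1\}$, with
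\[\dim V\le(1-\eta)\abs F\le\abs F-3.\]
By \eqref{eq:limit} we have $m_\theta|_F=\Psi(\lambda,f|_{F'})$, where
\[\Psi(\lambda,g)(x):=\frac1{\lambda g(x)}\Bigl(2d\,g(x)-\sum_{y\in F',\,y\sim x}g(y)\Bigr),\qquad x\in F.\]
The map $\Psi$ is smooth on its natural domain, which is an open subset of $\R\times V$. There are only countably many triples $(F,F',V)$, and the associated maps do not depend on $\phi$. It therefore suffices to prove the following claim. If $F\subseteq\Z^d$ is finite and $Z\subseteq\R^F$ is a Lipschitz image of a compact cube of dimension at most $\abs F-2$, then almost surely $m_\theta|_F\notin Z$ for all $\theta$.

\emph{Step 3: Transversality.}
The numbers $\euler^{2\pi\ii(\theta+\beta\cdot x)}$, $x\in F$, are distinct. By Vandermonde's determinant, the affine map $(\xi_k,\xi_k')_{k\le\abs F}\mapsto m_\theta|_F$ is onto $\R^F$ for every $\theta$. Hence the random vector $m_\theta|_F$ has a density, which by compactness is bounded uniformly in $\theta$. The $\delta$-neighbourhood of $Z$ has volume $O(\delta^2)$, and $\theta\mapsto m_\theta|_F$ has a deterministic Lipschitz constant. Using a $\delta$-net of phases, we see that the probability that $m_\theta|_F\in Z$ for some $\theta$ is $O(\delta^{-1}\delta^2)$. Letting $\delta\to0$ proves the claim.
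\end{proof}

\subsection{Proofs of Proposition \ref{prop:lower} and Proposition \ref{prop:periodic}}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $\Deg(x):=m(x)^{-1}\sum_{y\sim x}b(x,y)$. Fix $o\in X$ and put $\mu:=\sup_{x\ne o}\Deg(x)$. The condition $\Deg(o)>4\mu$ defines an open subset of $\W$, and it holds if $m(o)$ is small enough. Assume this condition.

The compression of $H$ to functions vanishing at $o$ has norm at most $2\mu$ and differs from $H$ by an operator of finite rank. Hence $\lambda:=\norm H\ge\Deg(o)>4\mu$ is an eigenvalue. A normalized eigenfunction $f$ satisfies $\abs{f(x)}\le\frac12\max_{B_1(x)}\abs f$ for $x\ne o$, and thus $\abs{f(x)}\le2^{-\dist(o,x)}\norm f_\infty$. As $X$ is infinite, $D:=X\setminus B_R(o)$ is $(2R+1)$-dense. By \eqref{eq:G},
\[\norm{\1_Df}^2\le C\sum_{\rho>R}v(\rho)4^{-\rho}\le C'2^{-R}\]
with constants independent of $R$. Inserting $f$ into \eqref{eq:hautus} gives the claim.
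\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:periodic}]
We write the action additively. Consider the functions with $f(x+e_1)=\ii f(x)$ and $f(x+e_j)=f(x)$ for $j\ge2$. They form a non-zero finite-dimensional space. The formula for $H$ defines an operator on this space which is self-adjoint for the weighted inner product on a fundamental domain. Let $f$ be an eigenfunction with eigenvalue $\lambda\in\R$, normalized by $f(o)=1$ at some vertex $o$. Then $g:=\operatorname{Im}f$ is a $4\Z^d$-periodic solution of $Hg=\lambda g$ with $g(o+e_1)=1$. It vanishes on the relatively dense set $D:=o+4\Z^d$.

As in the proof of \cite[Theorem 3.4]{MSST}, we cut off $g$, here to large boxes of translates of the fundamental domain. After normalizing we obtain unit vectors $g_n$ with $\1_Dg_n=0$ and $\norm{(H-\lambda)g_n}\to0$. Thus $\norm{S_tg_n-\euler^{-\lambda t}g_n}\to0$ uniformly for $t\in[0,T]$. It follows that $\norm{S_Tg_n}\to\euler^{-\lambda T}>0$, while $\sup_{t\le T}\norm{\1_DS_tg_n}\to0$. The claim follows from Theorem~\ref{thm:known}(a).
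\end{proof}

\end{document}
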